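# A dimension-free lower bound for penalized least squares and the largest gain of the moderately clipped LASSO

Claude

*Autonomous unpublished manuscript*

**Abstract**

The moderately clipped LASSO (MCL) was designed to combine the small models of the minimax concave penalty (MCP) with the prediction accuracy of the LASSO. We ask how far any penalty can go in this direction. Our main theorem states that, under Gaussian noise, the loss of a penalized least squares fit plus its optimization gap is at least a universal constant times the noise variance times its local dimension. The bound holds with exponentially high probability, for every mean and every penalty, and does not depend on the number of variables or models. It reverses the oracle inequality of model selection up to a constant, even under data-driven tuning over a grid. It also determines the largest gain of the MCL over its two parents in linear regression, which is of order $\log p$. We show that this limit fails in logistic and Poisson regression. In logistic regression, the largest gain of a concave penalty over the ideal subset is of order $\sqrt n$.

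**Keywords:** concave penalty, generalized linear model, model selection, moderately clipped LASSO, reverse oracle inequality

## 1. Introduction

A penalized estimator chooses a model and fits it with the same data. If a linear model of dimension $k$ is fixed in advance, least squares has loss at least about $\sigma^2k$. It is not clear that this cost survives selection, since a large family contains many models on which the noise happens to have a very small projection.

The question matters for the design of penalties. The LASSO (Tibshirani, 1996) often predicts well with a large model, whereas the SCAD (Fan and Li, 2001) and MCP (Zhang, 2010) give smaller models that need not predict better. Several hybrids aim at both goals, including the MCL (Kwon *et al.*, 2015) and the proposals of Fan and Lv (2014) and Mazumder *et al.* (2023). Lee *et al.* (2020) extended the MCL to the generalized linear model (GLM), and in their simulations it often predicts better than both parents. Their theory makes the LASSO component asymptotically negligible, so it does not say how large this gain can be.

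Most of the available theory gives upper bounds in terms of an oracle risk (Donoho and Johnstone, 1994; Foster and George, 1994; Birgé and Massart, 2001; Zhang and Zhang, 2012). Lower bounds are known for penalties that are too small (Birgé and Massart, 2007), for convex procedures (Chatterjee, 2014; Bellec, 2018), and for specially constructed designs (Zhang *et al.*, 2017). Bickel *et al.* (2009) bound the size of the LASSO model by its loss, using a large tuning parameter and an upper eigenvalue of the design. Stein's formula relates model size to the covariance between the fit and the noise (Tibshirani, 2015; Bellec and Zhang, 2021), but passing from that covariance to the loss costs a factor $\log p$.

Here we prove that the cost of dimension always survives, up to a universal constant. To our knowledge this is new even for best subset selection. The theorem allows nonconvex penalties, uncountable families of models and inexact optimization. We then use it to find the order of the largest gain of the MCL in linear regression, and we show that the answer changes for the two discrete GLMs studied by Lee *et al.* (2020).

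Section 2 defines the dimension of a penalized fit, and Section 3 gives the lower bound and its consequences. Section 4 contains the extremal examples, and Section 5 discusses the scope of the results. The proofs are in the Appendix.

## 2. Penalized fits and their dimension

### 2.1. Definition

Until Section 4.2, let $y=\mu+\sigma\varepsilon$ with $\mu\in\mathbb R^n$ and $\varepsilon\sim N(0,I_n)$. A *class* is any non-empty set $\mathcal C\subset\mathbb R^n\times\mathbb R$ of pairs $(f,c)$, where $f$ is a fit and $c$ is its penalty. The class may depend on $\mu$ and $\sigma$, but not on $y$. The *optimization gap* of a pair is
$$\Delta(f,c)=\tfrac12\|y-f\|^2+c-\inf_{(f',c')\in\mathcal C}\left\{\tfrac12\|y-f'\|^2+c'\right\}.$$

A symmetric convex set $\mathcal K\subset\mathbb R^n$ is *flat* at $(f,c)$ if, for every $w\in\mathcal K$, the class contains pairs $(f+w,c_+)$ and $(f-w,c_-)$ with $c_++c_-\le2c$. A random vector $\xi$ is *sub-Gaussian* if $Ee^{\langle z,\xi\rangle}\le e^{\|z\|^2/2}$ for all $z$. The *local dimension* is
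$$\dim(f,c)=\sup\left\{E\|\xi\|^2:\ \xi\text{ is sub-Gaussian and }\sigma\xi\text{ takes values in a set flat at }(f,c)\right\}.$$

### 2.2. Model selection and concave penalties

In model selection we have affine subspaces $F_m$ with penalties $c_m$, where $m$ ranges over an arbitrary index set. The class is $\{(f,c_m):f\in F_m\}$. The linear space parallel to $F_m$ is flat, so $\dim(f,c_m)\ge\dim F_m$.

In regression we have a design $X$ with columns $x_1,\dots,x_p$ of unit length. We call $P:\mathbb R^p\to[0,\infty)$ a *concave penalty* if it is concave on each closed orthant. The criterion is
$$\tfrac12\|y-X\beta\|^2+P(\beta),\tag{2.1}$$
and the class is $\{(X\beta,P(\beta)):\beta\in\mathbb R^p\}$.

The MCL has $P(\beta)=\sum_jJ_{\lambda,\gamma}(|\beta_j|)$, where
$$J_{\lambda,\gamma}(t)=\int_0^t\max\{\lambda-s/a,\gamma\}\,ds,\qquad \lambda\ge\gamma\ge0,\quad a>1.$$
It is the MCP for $\gamma=0$ and the LASSO for $\gamma=\lambda$. With our scaling, $\lambda$ and $\gamma$ are $\sqrt n$ times those of Lee *et al.* (2020). The SCAD, $\ell_q$ ($0\le q\le1$) and their weighted versions are also concave penalties.

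For $\beta$ with support $S$, let $D=\operatorname{diag}(\beta_S)$ and define
$$L=\sigma^{-2}DX_S^TX_SD,\qquad d(\beta)=\operatorname{tr}\{L(I+L)^{-1}\}.$$
Lemma 2 shows that $\dim(X\beta,P(\beta))\ge d(\beta)/\pi^2$.

The loss is $\|X\beta-\mu\|^2$. Our benchmark is
$$\mathcal O(\tau)=\min_\beta\left\{\|X\beta-\mu\|^2+\tau\|\beta\|_0\right\},$$
so that $\mathcal O(\sigma^2)$ is the risk of least squares on the ideal subset.

## 3. Finite sample properties

In this section $u\ge1$, and $C$ denotes a universal constant.

**Theorem 1.** *(Dimension-free lower bound) For every class $\mathcal C$ and every $\mu$, there is an event of probability at least $1-2e^{-u}$ on which*
$$\sigma^2\dim(f,c)\le2^{25}\left\{\|f-\mu\|^2+\Delta(f,c)+\sigma^2u\right\}\qquad\text{for all }(f,c)\in\mathcal C.$$

The bound holds for all pairs at once, so it covers the output of any algorithm. A single linear model containing $\mu$ shows that its order cannot be improved.

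A union bound over the models does not prove it. Among $p$ orthonormal columns, the $k$ least correlated with $\varepsilon$ capture a squared norm of order only $k^3/p^2$. The theorem says that such a lucky model cannot be both accurate and nearly optimal for the criterion, however the penalty is chosen.

**Corollary 1.** *(Reverse oracle inequality) Consider any family of affine subspaces $F_m$ and any $M$ penalties on it. Let $\hat m$ be a model selected by one of these penalties, where the penalty may be chosen from the data in any way. Let $\hat f$ be the projection of $y$ on $F_{\hat m}$. With probability at least $1-2Me^{-u}$,*
$$\inf_m\left\{\operatorname{dist}^2(\mu,F_m)+\sigma^2\dim F_m\right\}\le\operatorname{dist}^2(\mu,F_{\hat m})+\sigma^2\dim F_{\hat m}\le C\left\{\|\hat f-\mu\|^2+\sigma^2u\right\}.$$

This follows from Theorem 1, a union bound over the $M$ penalties, and $\operatorname{dist}(\mu,F_{\hat m})\le\|\hat f-\mu\|$. Thus the usual oracle risk is a lower bound at every $\mu$. The corollary includes subset selection on any design, as well as uncountable families such as splines with free knots.

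**Theorem 2.** *(Concave penalties) Fix any $X$, any $\mu$ and any $M$ concave penalties. With probability at least $1-4Me^{-u}$, the following hold for every global minimizer $\hat\beta$ of (2.1) under each of these penalties, with $\mathcal L=\|X\hat\beta-\mu\|^2+\sigma^2u$.*

*(i) We have $\sigma^2d(\hat\beta)\le C\mathcal L$. If $\hat\beta$ is an MCL with $a(\lambda-\gamma)^2\ge2\sigma^2$, then*
$$\#\{j:|\hat\beta_j|\ge a(\lambda-\gamma)\}\le C\mathcal L/\sigma^2.$$

*(ii) For all $\tau\ge1$, we have $\mathcal O(\tau\sigma^2)\le C\{\tau+\sqrt{\tau\log(ep)}\}\mathcal L$.*

*(iii) Every global minimizer $\hat\beta^{\rm MCP}$ for the MCP with concavity $a$ and $\lambda=4\sigma\sqrt{\log(ep)}$ satisfies*
$$\|X\hat\beta^{\rm MCP}-\mu\|^2\le Ca\log(ep)\,\mathcal L.$$

Part (i) is a sparsity guarantee for the MCL with no condition on the design and no factor $\log p$. Part (iii) limits what can be gained by tuning $(\lambda,\gamma)$ over a grid, whether by validation, cross-validation or knowledge of the realized loss.

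## 4. Extremal examples

### 4.1. Linear regression

The MCL attains the limit in Theorem 2(iii) against both parents at once. In the next statement, the MCP with concavity $\infty$ means the LASSO. The *oracle LASSO* of Lee *et al.* (2020) is the LASSO with parameter $\gamma$ fitted on the true support.

**Theorem 3.** *(Largest gain of the MCL) Fix $a>1$ and let $\sigma=1$. There are designs, $k$-sparse vectors $\beta^*$ with $\mu=X\beta^*$, and nonrandom $(\lambda,\gamma)$ such that the following hold with probability tending to one as $k\to\infty$.*

*(i) The MCL equals the oracle LASSO, selects the true model, and has loss at most $3k$.*

*(ii) For all $\lambda'\ge0$ and $a'\in(1,\infty]$, every global minimizer for the MCP with parameters $(\lambda',a')$ has loss at least $c_ak\log p$, where $c_a>0$ depends only on $a$.*

### 4.2. Logistic and Poisson regression

Now let the $y_i$ be independent with natural parameters $\mu_i$ and cumulant function $\psi(t)=\log(1+e^t)$ or $\psi(t)=e^t$. The estimator minimizes
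$$\sum_i\{\psi((X\beta)_i)-y_i(X\beta)_i\}+P(\beta).\tag{4.1}$$
The loss is still $\|X\beta-\mu\|^2$, which is $n$ times the in-sample version of the model error in Lee *et al.* (2020).

**Theorem 4.** *(Discrete responses)*

*(i) In logistic regression, suppose that all success probabilities lie in $[\kappa,1-\kappa]$. Let $P$ be a concave penalty such that (4.1) has a global minimizer $\hat\beta$ for every $y$, and let $R=E\|X\hat\beta-\mu\|^2$. Then*
$$\mathcal O(1)\le R+4\kappa^{-1}\sqrt{nR}.$$

*(ii) Fix $a>1$. Let $\ell_n=1$ for logistic regression and $\ell_n=\log n$ for Poisson regression. There are $n\times n$ designs with $\mu=X\beta^*=(-1,\dots,-1)^T$ such that:*

- *$\mathcal O(1)\ge c_a\sqrt n/\ell_n$;*
- *the LASSO with a nonrandom $\lambda$ has loss $O_p(1)$, and has risk $O(1)$ in the logistic case;*
- *with probability tending to one, for all $\lambda\ge0$, every local minimizer for the MCP with concavity $a$ has loss at least $c_a\sqrt n/\ell_n^5$.*

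For fixed $\kappa\le1/4$, the largest value of $\mathcal O(1)/(R+1)$ in logistic regression is therefore of exact order $\sqrt n$. In linear regression with $\sigma=1$, it is at most $C\sqrt{\log(ep)}$ by Theorem 2(ii).

## 5. Concluding remarks

Under Gaussian noise, no penalty reduces the cost of the dimension it selects by more than a constant factor. As a consequence, the MCL can improve on both parents by a factor of order $\log p$, and no concave penalty can do more. With discrete responses, the LASSO can average over many variables that are exactly tied, and its advantage over the MCP can be polynomial in $n$.

We have not optimized the constants. Theorem 2 concerns global minimizers and finite tuning grids. We do not know whether Theorem 1 has an analogue for discrete responses, and we have not proved Theorem 4(i) for Poisson regression.

## Appendix A: Known results

Let $g$ be standard Gaussian in $\mathbb R^n$, and let $I(\cdot\,;\cdot)$ denote mutual information. We use the chain rule, the data processing inequality, Prékopa's theorem that marginals of log-concave functions are log-concave, and the following facts.

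**(A1)** If $\mathcal E$ is closed and $\mathbf P(g\in\mathcal E)=e^{-H}$, then $E\operatorname{dist}^2(g,\mathcal E)\le2H$. This is the transportation inequality of Talagrand (1996), applied to the law of $g$ given $g\in\mathcal E$.

**(A2)** If $w/\eta$ is sub-Gaussian, then $E\|E[w|W]\|^2\le2\eta^2I(w;W)$ for every finite-valued $W$. This is the Donsker–Varadhan inequality applied to linear functions.

**(A3)** (Föllmer's drift; see Lehec, 2013) Let $h:\mathbb R^n\to[0,1]$ satisfy $Eh(g)>0$, and put $h_t(z)=Eh(z+\sqrt{1-t}\,g)$. Let $B$ have density proportional to $h(B_1)$ with respect to Wiener measure, and let $\alpha_t=\nabla\log h_t(B_t)$. Then $B_t-\int_0^t\alpha_r\,dr$ is a Brownian motion. Moreover, $E\int_0^1\|\alpha_t\|^2dt$ is twice the relative entropy of $B_1$ with respect to $g$.

**(A4)** (Innovation theorem; Liptser and Shiryaev, 2001, Chapter 7) Let $(b,G)$ be finite-valued and independent of a Brownian motion $B$, and let $Y_t=tb+B_t$. Then $Y_t-\int_0^tE[b|G,Y_r]\,dr$ is a Brownian motion.

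**(A5)** (Alexandrov's theorem and monotone change of variables; McCann, 1997) A finite convex function $F$ on $\mathbb R^n$ has a second-order expansion almost everywhere. For every Borel $h\ge0$, we have $\int h(\nabla F)\det\nabla^2F\le\int h$.

**(A6)** (Laurent and Massart, 2000) $\mathbf P(\chi_k^2>2k+3t)\le e^{-t}$ for $t>0$.

**Remark 1.** Lemma 1 is the main new step. Its multiscale form is inspired by the proof of the majorizing measure theorem (Talagrand, 1987), and it is related to the information-theoretic proofs of Liu (2025) and Zadik (2026). For $v=0$ it follows, up to the constant, from the sub-Gaussian comparison theorem (van Handel, 2025). The difficulty is to preserve the correlation of $v$ with $y$, which can be much larger than the gain we seek.

Lemma 2 uses the cosine prior familiar from the van Trees inequality (Gill and Levit, 1995). Lemma 3 combines a determinantal sampling identity (Dereziński *et al.*, 2020) with Maurey's sampling argument (Pisier, 1981).

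## Appendix B: Proofs

We take $\sigma=1$ by rescaling.

**Lemma 1.** *(Coupling) Let $y$ be standard Gaussian, and let $v,w$ be random vectors on the same probability space. Assume that $w/\eta$ is sub-Gaussian, and that $A=E\|w\|^2$ and $V=E\|v\|^2$ satisfy $V\le2^{-12}A$. Let $s$ be a uniform random sign independent of $(y,v,w)$. Suppose that*
$$E\langle v+sw,\,y'-y\rangle\le\Lambda$$
*for every standard Gaussian $y'$ on any extension of the probability space. Then $\Lambda\ge A/(32\eta)$.*

**Proof of Lemma 1:** Taking $y'=y$ shows that $\Lambda\ge0$. Put $U=(v,w)$, $Z=v+sw$ and $\theta_l=2^{l-1}/\eta$ for $l\ge0$, so that $\sum_{l\ge1}\theta_l^{-1}=2\eta$. Fix $\delta>0$.

*Step 1: revealing $U$ gradually.* Let $W_{-1}$ be constant. A refinement of $W_{l-1}$ is a finite-valued variable $W=(W_{l-1},W')$, where $W'$ is generated from $(U,W_{l-1})$ with fresh randomness. Give it the score
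$$\theta_l^2E\|E[U|W]-E[U|W_{l-1}]\|^2-I(U;W|W_{l-1}).$$
Scores are bounded above, and the trivial refinement has score zero. Choose a refinement $W_l$ whose score is nonnegative and within $\delta$ of the supremum. Define
$$r_l=E\|E[U|W_l]-E[U|W_{l-1}]\|^2,\qquad q_l=E\|E[w|W_l]-E[w|W_{l-1}]\|^2.$$
Then
$$I(U;W_l|W_{l-1})\le\theta_l^2r_l,\qquad\sum_{l\ge0}r_l\le V+A.\tag{B.1}$$

Let $W'$ be any finite-valued variable on an extension of the space. Jointly with $U$, the pair $(W_l,W')$ has the law of a refinement of $W_{l-1}$. Both terms of the score are additive under successive refinement, so the choice of $W_l$ gives
$$\theta_l^2E\|E[U|W_l,W']-E[U|W_l]\|^2\le I(U;W'|W_l)+\delta.\tag{B.2}$$

Take for $W'$ a fixed finite quantization of $U$. The right side of (B.2) is at most the entropy of $W'$ plus $\delta$, while $\theta_l\to\infty$. The quantization error can be made arbitrarily small, so $E[U|W_l]\to U$ in $L^2$. Since $Ew=0$, it follows that $\sum_{l\ge0}q_l=A$.

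By (A2) and (B.1), $q_0\le2\eta^2\theta_0^2r_0=r_0/2\le(q_0+V)/2$. Hence $q_0\le V$, and
$$\sum_{l\ge1}q_l\ge A-V.\tag{B.3}$$

*Step 2: making the noise independent of $W_l$.* Use an independent Brownian bridge to construct a Brownian motion $B$ with $B_1=y$. For each value $x$ of $W_l$ with positive probability, put $h^x(z)=\mathbf P(W_l=x|y=z)$. Given $W_l=x$, the process $B$ has the law in (A3) with $h=h^x$. Let $\alpha_t^l=\nabla\log h_t^{W_l}(B_t)$ and $\alpha^{-1}_t=0$. Then
$$B_t^l=B_t-\int_0^t\alpha_r^l\,dr$$
is a Brownian motion independent of $(s,W_l)$, and $E\int_0^1\|\alpha_t^l\|^2dt=2I(y;W_l)$.

We have $h_t^x(B_t)=\mathbf P(W_l=x|B_t)$. Also, $h_t^{x'}$ is the sum of $h_t^x$ over the values $x$ that refine a value $x'$ of $W_{l-1}$. Therefore $E[\alpha_t^l|B_t,W_{l-1}]=\alpha_t^{l-1}$. For each $t$, the increments in $l$ are thus orthogonal, and
$$E\int_0^1\|\alpha_t^l-\alpha_t^{l-1}\|^2dt=2I(y;W_l|W_{l-1})\le2\theta_l^2r_l.$$
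The last inequality uses (B.1) and the independence of $W_l$ and $y$ given $(U,W_{l-1})$.

Put $y_l=B_1^l$. For every $N$,
$$\sum_{l=1}^N\frac{y-y_l}{\theta_l}=\int_0^1\sum_{j=0}^Nc_j(\alpha_t^j-\alpha_t^{j-1})\,dt,\qquad c_j=\sum_{l=\max(j,1)}^N\frac1{\theta_l}\le\frac2{\theta_j}.$$
By Jensen's inequality and orthogonality, this vector has second moment at most $8\sum_jr_j$. Consequently
$$\sum_{l=1}^N\theta_l^{-1}E\langle v,y-y_l\rangle\le\sqrt{8V(V+A)}.\tag{B.4}$$

*Step 3: correlating the noise with $sw$.* Fix $l\ge1$, and put
$$G=(s,W_{l-1}),\qquad b=\tfrac14\theta_l\,s\,(E[w|W_l]-E[w|W_{l-1}]).$$
Then $E[b|G]=0$, $E\langle Z,b\rangle=\theta_lq_l/4$, and $m:=E\|b\|^2=\theta_l^2q_l/16$. Let $Y_t=tb+B_t^l$. By (A4),
$$y'=y_l+b-\int_0^1E[b|G,Y_t]\,dt$$
is standard Gaussian.

For fixed $t\le1$, draw $b'$ from the conditional law of $b$ given $(G,Y_t)$, using fresh randomness. Then $(b',G,Y_t)$ has the law of $(b,G,Y_t)$. Since $s$ is independent of $(U,W_{l-1})$,
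$$I(U;s,b'|W_{l-1})=I(U;b'|G)\le I(Y_t;b'|G)=I(Y_t;b|G)\le m/2.$$
The last step holds because the relative entropy of $N(tb,tI_n)$ with respect to $N(0,tI_n)$ is $t\|b\|^2/2$. Applying (B.2) at level $l-1$ with $W'=(s,b')$ gives
$$E\|E[Z|G,b']-E[Z|G]\|^2\le(m+2\delta)/\theta_{l-1}^2.$$
Since $E[b'|G]=0$, the Cauchy–Schwarz inequality yields
$$E\langle Z,E[b|G,Y_t]\rangle=E\langle Z,b'\rangle\le\frac{\sqrt{m(m+2\delta)}}{\theta_{l-1}}\le\frac{m+\delta}{\theta_{l-1}}\le\frac{\theta_lq_l}8+2\eta\delta.$$
The sign $s$ is independent of $(w,y,y_l)$, so $E\langle Z,y_l-y\rangle=E\langle v,y_l-y\rangle$. The hypothesis applied to $y'$ now gives
$$\Lambda+2\eta\delta\ge\theta_lq_l/8-E\langle v,y-y_l\rangle.$$

*Step 4: summing over the levels.* Divide by $\theta_l$, sum over $1\le l\le N$, and use (B.3) and (B.4). Letting $N\to\infty$ and then $\delta\to0$, we obtain
$$2\eta\Lambda\ge(A-V)/8-\sqrt{8V(V+A)}\ge A/16.\qquad\square$$

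**Proof of Theorem 1:** Translate the class so that $\mu=0$. Put
$$G_z(f,c)=\langle z,f\rangle-\tfrac12\|f\|^2-c,\qquad\Phi(z)=\sup_{\mathcal C}G_z.$$
Suppose that $(f,c)$ has gap at most $\Delta$ at the data point $z_0$, and that $w$ belongs to a flat set at $(f,c)$. Then
$$G_{z_0}(f+w,c_+)+G_{z_0}(f-w,c_-)\ge2G_{z_0}(f,c)-\|w\|^2.$$
The second term on the left is at most $G_{z_0}(f,c)+\Delta$. Hence, for all $z$,
$$\Phi(z)\ge G_z(f,c)+\langle w,z-z_0\rangle-\|w\|^2-\Delta.\tag{B.5}$$

Fix $t>0$, and put $\eta=2^{-6}$, $A=2^{-12}t$ and $\rho=2^{-6}\sqrt A$. Let $\mathcal E_t$ be the set of data points at which some pair satisfies
$$\dim(f,c)>t,\qquad\|f\|\le\rho,\qquad\Delta(f,c)\le A/8.$$
We claim that the closure of $\mathcal E_t$ has probability at most $e^{-A/4}$. We may assume that this probability is $e^{-H}$ with $H<\infty$.

Choose a dense sequence $z_k$ in $\mathcal E_t$, with corresponding pairs $(f_k,c_k)$. Choose sub-Gaussian vectors $\xi_k$, independent of $y$, that take values in flat sets at these pairs. By scaling them down, we may assume that $E\|\xi_k\|^2=t$.

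The function $\phi(z)=\sup_kG_z(f_k,c_k)$ is finite and $\rho$-Lipschitz, and $\phi(z_j)\ge\Phi(z_j)-A/8$ for every $j$. Apply (B.5) at the points $z_j$ and extend by the Lipschitz property. For all $z$, all $k$, and all $w$ in a flat set at $(f_k,c_k)$, this gives
$$\phi(z)\ge G_z(f_k,c_k)+\langle w,z-z_k\rangle-\|w\|^2-A/4-(2\rho+\|w\|)\operatorname{dist}(z,\mathcal E_t).\tag{B.6}$$

Given $\delta>0$, monotone convergence provides a finite-valued index $K=K(y)$ with $EG_y(f_K,c_K)\ge E\phi(y)-\delta$. Put $v=f_K$ and $w=\eta\xi_K$. Then $w/\eta$ is sub-Gaussian, $E\|w\|^2=A$, and $E\|v\|^2\le2^{-12}A$.

Let $s$ be an independent sign, and let $y'$ be any standard Gaussian vector. Use (B.6) with $z=y'$, $k=K$ and the direction $sw$, and take expectations. We have $E\phi(y')=E\phi(y)$ and $E\langle sw,y-z_K\rangle=0$. With (A1), this gives
$$E\langle v+sw,y'-y\rangle\le\delta+\tfrac54A+\tfrac{33}{32}\sqrt{2HA}.$$
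By Lemma 1, the right side is at least $A/(32\eta)=2A$. Letting $\delta\to0$ gives $H\ge A/4=2^{-14}t$, which proves the claim.

Apply the claim to $t_j=2^{14+j}u$ for $j\ge0$. Outside an event of probability at most $\sum_je^{-2^ju}\le2e^{-u}$, the data lie in none of the sets $\mathcal E_{t_j}$. If $\dim(f,c)\le t_0$, the asserted bound is immediate. Otherwise $t_j<\dim(f,c)\le2t_j$ for some $j$. Then $\|f\|^2>2^{-24}t_j$ or $\Delta(f,c)>2^{-15}t_j$, and the bound follows. $\square$

**Lemma 2.** *For a concave penalty and any $\beta$, the set $\{X_SD\zeta:\zeta\in[-1,1]^S\}$ is flat at $(X\beta,P(\beta))$, and $\dim(X\beta,P(\beta))\ge d(\beta)/\pi^2$.*

**Proof of Lemma 2:** The vectors $\beta\pm D\zeta$, with $D\zeta$ extended by zero outside $S$, lie in a common closed orthant. This proves flatness.

Let $\zeta$ have density proportional to $e^{-\zeta^TL\zeta/2}\prod_j\cos^2(\pi\zeta_j/2)$ on the cube, and put $\xi=X_SD\zeta$. Then $Ee^{\langle z,\xi\rangle}=e^{\|z\|^2/2}h(z)/h(0)$, where
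$$h(z)=\int_{[-1,1]^S}e^{-\|X_SD\zeta-z\|^2/2}\prod_j\cos^2(\pi\zeta_j/2)\,d\zeta.$$
The function $h$ is even and log-concave, so $h(z)\le h(0)$. Thus $\xi$ is sub-Gaussian.

The density of $\zeta$ and its gradient vanish on the boundary of the cube. By integration by parts, its Fisher information matrix for location is
$$L+\tfrac{\pi^2}2\operatorname{diag}\{E\sec^2(\pi\zeta_j/2)\}.$$
The marginal density of $\zeta_j$ is $\cos^2(\pi t/2)g_j(t)$, where $g_j$ is even and log-concave. Both factors are nonincreasing on $[0,1]$, so Chebyshev's integral inequality gives $\int_0^1\cos^2(\pi t/2)g_j\ge\frac12\int_0^1g_j$. Hence $E\sec^2(\pi\zeta_j/2)\le2$.

The Cramér–Rao inequality now gives $\operatorname{Cov}(\zeta)\succeq(L+\pi^2I)^{-1}$. Therefore $E\|\xi\|^2\ge\operatorname{tr}\{L(L+\pi^2I)^{-1}\}\ge d(\beta)/\pi^2$. $\square$

**Lemma 3.** *(Thinning) Let $\beta$ have support $S$, and put $z_j=\beta_jx_j$. For $\theta>0$ and $q_j\in(0,1]$, let $N=\theta^{-1}\sum_{j\in S}z_jz_j^T/q_j$ and $d=\operatorname{tr}\{N(I+N)^{-1}\}$. Then, for all $\tau\ge0$,*
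$$\mathcal O(\tau)\le\|X\beta-\mu\|^2+\theta d+\tau\Big(d+\sum_{j\in S}q_j\Big).$$

**Proof of Lemma 3:** Let $\Gamma$ be the Gram matrix of the vectors $z_j/\sqrt{\theta q_j}$. Draw $T\subset S$ with probability $\det\Gamma_T/\det(I+\Gamma)$. Differentiating $\det(I+t\Gamma)=\sum_Tt^{|T|}\det\Gamma_T$ at $t=1$ gives $E|T|=d$.

Let $\Pi_T$ be the projection on the span of $\{z_j:j\in T\}$. For $j\notin T$,
$$\det\Gamma_{T\cup\{j\}}=\det\Gamma_T\,\|(I-\Pi_T)z_j\|^2/(\theta q_j).$$
Summing over $T$ and $j\notin T$ gives $E\sum_{j\notin T}\|(I-\Pi_T)z_j\|^2/q_j=\theta d$.

With independent $\delta_j\sim\text{Bernoulli}(q_j)$, put
$$\tilde f=\Pi_TX\beta+\sum_{j\in S\setminus T}\frac{\delta_j}{q_j}(I-\Pi_T)z_j.$$
Then $E\tilde f=X\beta$ and $E\|\tilde f-X\beta\|^2\le\theta d$. The vector $\tilde f$ is a combination of at most $|T|+\sum_j\delta_j$ columns. Use it in the definition of $\mathcal O(\tau)$ and take expectations. $\square$

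**Proof of Theorem 2:** Write $\ell=\log(ep)$, and let $\Pi_{S,\mu}$ be the projection on the span of $\mu$ and $\{x_j:j\in S\}$. Apply (A6) with $t=u+1+|S|\log p$, and use $\sum_Sp^{-|S|}\le e$. With probability at least $1-e^{-u}$,
$$\|\Pi_{S,\mu}\varepsilon\|^2\le3|S|\ell+8u\qquad\text{for all }S.\tag{B.7}$$
For each penalty we also use the event of Theorem 1 and the event (B.8) below. The total failure probability is at most $(3M+1)e^{-u}$.

*Part (i).* The first claim follows from Theorem 1 and Lemma 2.

For the second claim, suppose that $|\hat\beta_j|\ge a(\lambda-\gamma)$. Then
$$J_{\lambda,\gamma}(0)+J_{\lambda,\gamma}(2|\hat\beta_j|)-2J_{\lambda,\gamma}(|\hat\beta_j|)=-a(\lambda-\gamma)^2/2\le-1.$$
If $\zeta_j=1$ and $\zeta\in[-1,1]^S$, comparing the criterion at $\hat\beta$ and $\hat\beta\pm D\zeta$ therefore gives $\zeta^TL\zeta\ge1$. If $\zeta_j=1$ and $\zeta$ is outside the cube, then $\|\zeta\|^2\ge2$. Thus
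$$1/[(I+L)^{-1}]_{jj}=\min_{\zeta_j=1}\zeta^T(I+L)\zeta\ge2.$$
Each such $j$ contributes at least $1/2$ to $d(\hat\beta)=\operatorname{tr}\{I-(I+L)^{-1}\}$, and all other contributions are nonnegative.

*Part (ii).* We may assume that the active columns are linearly independent. Indeed, along a null direction supported on $S$, the penalty is concave and has an interior minimum, so it is constant up to the boundary of the orthant. Moving to that boundary gives a minimizer with the same fit and a smaller support.

Put $k=|S|$ and $v=X\hat\beta-\mu$. The function
$$\Phi(\varepsilon)=\sup_\beta\left\{\langle\varepsilon,X\beta-\mu\rangle-\tfrac12\|X\beta-\mu\|^2-P(\beta)\right\}$$
is finite and convex, and $v=\nabla\Phi(\varepsilon)$ almost everywhere.

Let $\Pi_S$ be the projection on the span of the active columns. The flat set in Lemma 2 contains a neighborhood of zero in this span. Using (B.5) with $z_0=\varepsilon$, $\Delta=0$ and $w=\Pi_S(z-\varepsilon)/2$ for $z$ near $\varepsilon$ shows that $\nabla^2\Phi(\varepsilon)\succeq\Pi_S/2$ almost everywhere.

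Apply (A5) to $F(z)=\|z\|^2/2+\Phi(z)$ and the standard Gaussian density. This gives
$$E\left[\det(I+\nabla^2\Phi(\varepsilon))\,e^{-\langle\varepsilon,v\rangle-\|v\|^2/2}\right]\le1.$$
By Markov's inequality, with probability at least $1-e^{-u}$,
$$k\log(3/2)\le\langle\varepsilon,v\rangle+\|v\|^2/2+u.\tag{B.8}$$
By (B.7), $\langle\varepsilon,v\rangle\le\|v\|\sqrt{3k\ell+8u}$, and hence $k\le C\ell\mathcal L$.

Now use Lemma 3 with $q_j=1/\theta=(\tau\ell)^{-1/2}$, for which $d=d(\hat\beta)\le C\mathcal L$. We obtain
$$\mathcal O(\tau)\le\mathcal L+(\sqrt{\tau\ell}+\tau)d+k\sqrt{\tau/\ell}\le C(\tau+\sqrt{\tau\ell})\mathcal L.$$

*Part (iii).* We need an oracle inequality of a standard type, which we prove for completeness. Let $\beta^0$ attain $\mathcal O(\ell)$, and put $f^0=X\beta^0$ and $k_0=\|\beta^0\|_0$. Write $\beta=\hat\beta^{\rm MCP}$, $f=X\beta$ and $N=\sum_j\min(1,|\beta_j|/\lambda)$. Since $P(\beta)\ge\lambda^2N/2$ and $P(\beta^0)\le a\lambda^2k_0/2$, optimality gives
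$$\tfrac12\|f-\mu\|^2\le\tfrac12\|f^0-\mu\|^2+\langle\varepsilon,f-f^0\rangle+8ak_0\ell-8N\ell.$$

Independently round each coefficient with $|\beta_j|<\lambda$ to $\lambda\operatorname{sign}(\beta_j)$ with probability $|\beta_j|/\lambda$, and to zero otherwise. The resulting fit $\tilde f$ has mean $f$ and total variance at most $\lambda^2N$. Its support $\tilde S$ has expected size $N$. By (B.7),
$$\langle\varepsilon,\tilde f-f^0\rangle\le\tfrac18\|\tilde f-f^0\|^2+6(|\tilde S|+k_0)\ell+16u.$$
Averaging over the rounding gives
$$\langle\varepsilon,f-f^0\rangle\le\tfrac14\|f-\mu\|^2+\tfrac14\|f^0-\mu\|^2+8N\ell+6k_0\ell+16u.$$
It follows that $\|f-\mu\|^2\le56a\,\mathcal O(\ell)+64u$. Part (ii) with $\tau=\ell$ finishes the proof. $\square$

**Proof of Theorem 3:** Put
$$\ell=\log k,\quad\lambda=3\sqrt\ell,\quad\gamma=1,\quad b=(a+1)\lambda,\quad m=k^{\lceil144(a+1)^2\rceil+2}.$$
The design consists of three mutually orthogonal blocks:

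1. $k$ orthonormal columns with $\beta_j^*=b$;
2. $k^2$ orthonormal columns with $\beta_j^*=0$;
3. the columns $e_0$ and $\sqrt{1-m^{-2}}\,e_0+m^{-1}e_j$ for $1\le j\le m$, with $\beta_j^*=0$, where $e_0,\dots,e_m$ are orthonormal.

Then $\log p\le C_a\ell$, and each criterion separates over the blocks. We write $\varepsilon_j$ for the noise coordinates in the underlying orthonormal system. Each event used below has probability tending to one and does not depend on $(\lambda',a')$.

*Part (i).* The noise coordinates of the first two blocks, and $\varepsilon_0$, are smaller than $\lambda-1$ in absolute value. The univariate MCL problems are strictly convex. Their solutions are $b+\varepsilon_j-1$ in the first block and zero in the second.

In the third block, $\max_j|\varepsilon_j|\le m/2$. Let $\beta\ne0$ be a coefficient vector for this block, with fit $f$, and put $t=|\langle f,e_0\rangle|\le\|\beta\|_1$. Then $\langle\varepsilon,f\rangle\le|\varepsilon_0|t+\|\beta\|_1/2$.

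The function $\tilde J(s)=J_{\lambda,1}(s)-s/2$ is increasing and subadditive, and $\tilde J(s)\ge(\lambda-\frac12)s-s^2/2$. The criterion at $\beta$ thus exceeds its value at zero by at least
$$t^2/2-|\varepsilon_0|t+\tilde J(\|\beta\|_1)>0.$$
So the MCL vanishes on this block and equals the oracle LASSO. Its loss is $\sum_{j\le k}(\varepsilon_j-1)^2\le3k$.

*Part (ii).* There are three cases.

First, suppose that $\lambda'\le\sqrt\ell$. The second block has $k^{3/2-o(1)}$ coordinates with $|\varepsilon_j|>\sqrt\ell+1$. Each has an estimate of absolute value at least one, so the loss exceeds $k\ell$.

Second, suppose that $\lambda'>\sqrt\ell$ and $a'\lambda'^2>4b^2$. Then $a'\lambda'>2b$, so the penalty has slope at least $\lambda'/2$ on $(0,b]$. At least $k/3$ coordinates of the first block have $-\lambda\le\varepsilon_j\le0$. Their estimates are either zero or at most $b-\lambda'/2$. The loss is therefore at least $k\ell/12$.

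Third, suppose that $a'\lambda'^2\le4b^2$, so that each coefficient is charged at most $2b^2$. In the third block let $T=\{j\ge1:|\varepsilon_j|\ge4b\}$. Then $|T|\ge mk^{-72(a+1)^2-o(1)}$. The fit $\sum_{j\in T}\varepsilon_je_j$ uses at most $|T|+1$ columns. Relative to zero, it lowers the criterion by at least
$$8b^2|T|-2b^2(|T|+1)\ge4b^2|T|.$$
The optimal fit $f$ in this block therefore satisfies $\langle\varepsilon,f\rangle\ge4b^2|T|$. The noise in the block has squared norm at most $2m$, so $\|f\|^2\ge|T|^2/m\ge k^{2-o(1)}$. $\square$

**Proof of Theorem 4:** *Part (i).* Let $-\Phi(y)$ be the minimum of (4.1). Put $\hat f=X\hat\beta$, $z_j=\hat\beta_jx_j$, and
$$\mathcal K=\Big\{\sum_j\zeta_jz_j:|\zeta_j|\le1\Big\},\qquad g_i=\max_{w\in\mathcal K}\{w_i-\|w\|^2/4\}\ge0.$$
Since $\psi''\le1/4$, the argument for (B.5) gives
$$\Phi(y')\ge\Phi(y)+\langle\hat f+w,y'-y\rangle-\|w\|^2/4\qquad\text{for all }w\in\mathcal K.$$
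Let $y'$ be obtained by resampling $y_i$. By the symmetry of $\mathcal K$,
$$\Phi(y')\ge\Phi(y)+\hat f_i(y_i'-y_i)+g_i\mathbf 1\{y_i'\ne y_i\}.$$
Taking expectations gives $\kappa Eg_i\le\operatorname{Cov}(y_i,\hat f_i)$. Thus $g=\sum_ig_i$ satisfies $Eg\le\sqrt{nR}/(2\kappa)$.

By convex duality, $g_i=\min_h\{\|h\|^2+\sum_j|\langle e_i-h,z_j\rangle|\}$, where $e_i$ is the $i$th coordinate vector. Let $H$ have the minimizers as its rows. Then
$$g\ge\|H\|_F^2+\sum_j\|(I-H)z_j\|.$$
Let $F$ be spanned by the right singular vectors of $I-H$ with singular values below $1/2$. For $z\in F$ we have $\|Hz\|\ge\|z\|/2$, so $\dim F\le4\|H\|_F^2$. Also, $\nu_j:=\operatorname{dist}(z_j,F)\le2\|(I-H)z_j\|$. Hence $\dim F+2\sum_j\nu_j\le4g$.

Apply Lemma 3 with $\theta=\tau=1$ and $q_j=\min(1,\nu_j+\delta)$. Enlarge $F$ by the vectors $z_j$ with $q_j=1$. Bound $N(I+N)^{-1}$ by $I$ on the enlarged space and by $N$ on its orthogonal complement. This gives $d\le\dim F+\sum_j(\nu_j+\delta)$. Letting $\delta\to0$,
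$$\mathcal O(1)\le\|\hat f-\mu\|^2+2\dim F+3\sum_j\nu_j\le\|\hat f-\mu\|^2+8g.$$
Taking expectations proves (i).

*Part (ii).* Constants may now depend on $a$. Put
$$r=\frac{\sqrt n}{2\sqrt a\,\ell_n},\qquad\omega^2=n+2r+r^2,\qquad x_j=-(\mathbf 1+re_j)/\omega.$$
With $b_j=\beta_j/\omega$ and $s=\sum_jb_j$, the fit is $f_i=-s-rb_i$. The choice $b_j=1/(n+r)$ gives $f=\mu$.

Suppose that $b$ has $k\le r/2$ nonzero entries. If $|s-1|>1/2$, the remaining coordinates give loss at least $n/8$. Otherwise, the sum of $\mu_i-f_i$ over the support is $k(s-1)+rs\ge r/4$, and the loss is at least $r^2/(16k)$. Thus
$$\|b\|_0\le r/2\quad\text{implies}\quad\|f-\mu\|^2\ge r/8.\tag{B.9}$$
In particular, $\mathcal O(1)\ge r/8$.

Let $n_0=\#\{i:y_i=0\}$ and $\Xi=\sum_iy_i-n\psi'(-1)$. We work on the event that $n_0\ge n/2$, at least $n/5$ responses equal one, $\max_iy_i\le\ell_n$, and $|\Xi|\le n^{2/3}$. Its probability tends to one. With $\rho_i=\psi'(f_i)-y_i$, the derivative of the log-likelihood in $b_j$ is
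$$S_j=\sum_i\rho_i+r\rho_j.$$

For the LASSO, take $\lambda\omega=r\ell_n$. For $s\in[1/2,2]$, set $b_j=s/n_0$ when $y_j=0$, and $b_j=0$ otherwise. The active coordinates have the common score $n\psi'(-s)-\sum_iy_i+O(r)$. By the intermediate value theorem, this equals $\lambda\omega$ at some $s$ with $|s-1|\le C(|\Xi|+\sqrt n)/n$.

For active $i$ and inactive $j$, we have $0\le\rho_i-\rho_j\le\ell_n$, and so $0\le S_j\le\lambda\omega$. The optimality conditions hold, and the fit is unique by strict convexity. Its loss is at most
$$2n(s-1)^2+2r^2s^2/n_0\le C(1+\Xi^2/n)=O_p(1).$$
In the logistic case, the excluded event has probability $O(e^{-cn^{1/3}})$. On that event, $\lambda\|\hat\beta\|_1\le n\log2$ bounds the loss by a polynomial in $n$. Hence the risk is $O(1)$.

Finally, consider a local minimizer for the MCP. We may assume that its loss is at most $r/1000$. Call $i$ *regular* if $|f_i+1|\le1/10$; at most $r/10$ indices are not regular. Stationarity gives $|S_j|\le\lambda\omega$ for all $j$. Comparing two regular indices with responses zero and one gives $\lambda\omega\ge r/4$.

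At most one regular index satisfies $0<|b_j|<a\lambda/\omega$. If $i$ and $j$ both did, the criterion would have second derivative at most $2r^2-2\omega^2/a<0$ when $b$ moves in the direction $e_i-e_j$.

By (B.9), the support has more than $r/2$ elements. For large $n$, at least $r/4$ indices therefore satisfy
$$r|b_j|\ge ra\lambda/\omega\ge ar^2/(4\omega^2)\ge c/\ell_n^2.$$
The identity $\sum_i(f_i+1)=n-(n+r)s$ and the assumed bound on the loss give $|s-1|=O(n^{-1/4})$. Each of these indices thus has $|f_j+1|\ge c/(2\ell_n^2)$, and the loss is at least $c_a\sqrt n/\ell_n^5$. $\square$
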